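# What Remains of No Free Lunch after k Evaluations: A Tight Doubly Logarithmic Bound for Finitely Many Fitness Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fitness measure may have the No Free Lunch (NFL) property for the first $k$ evaluations and lose it afterwards. This article determines how much of NFL survives when $k\ge2$, the search domain is infinite, and there are finitely many fitness values. If suboptimal points have positive density, then almost surely every optimizer has at least
$$\frac{\ln\ln T}{\ln(1+1/\lfloor k/2\rfloor)}-O(1)$$
suboptimal points among its first $T$ distinct evaluations. The bound is attained, up to an additive constant, on a fitness measure with $k$-wise independent coordinates. On the same measure, every fixed search path meets linearly many suboptimal points on average. The example comes from a general construction. After a finite random delay, an optimizer can be made to observe any process whose first $T$ values carry $\lfloor k/2\rfloor\ln T+2\ln\ln T-O(1)$ nats of information. For persistently biased processes, $\lfloor k/2\rfloor\ln T-O(1)$ nats are necessary.

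## 1 Introduction

The No Free Lunch (NFL) theorems of Wolpert and Macready (1997) describe situations in which all non-repeating optimizers perform alike. Igel and Toussaint (2004) characterized the distributions with this property on finite domains, and Rowe et al. (2009) and Auger and Teytaud (2010) studied infinite ones. Lockett and Miikkulainen (2017) gave a probabilistic formulation in which the length of the search is a parameter. Their NFL Identification Theorem equates NFL on an index set $\mathcal I$ with *path independence* over $\mathcal I$: all fixed non-repeating paths indexed by $\mathcal I$ see the same distribution of values.

When $\mathcal I=\{1,\dots,k\}$, the hypothesis of that theorem constrains every $k$ points of the domain, while its conclusion covers only the first $k$ steps of a run. One may therefore hope to strengthen the conclusion. Lockett and Miikkulainen also ask whether all path independent measures are obtained from independent, identically distributed (i.i.d.) coordinates by vector operations. If that were so for finite $\mathcal I$, NFL for $k$ steps would persist forever. Classical examples of limited independence show that it need not persist, but they do not say how much can be lost.

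This article measures the loss, for infinite domains and finite sets of fitness values. The conclusion can indeed be strengthened: path independence over as few as two steps restricts every optimizer at every later time. The restriction is only doubly logarithmic, and an example shows that it is exact up to an additive constant.

## 2 Overview of Results

This section describes the results informally and relates them to earlier work. Throughout, $k\ge2$ is fixed and
$$d=\lfloor k/2\rfloor,\qquad \beta=1+\frac1d,\qquad \Lambda(T)=\frac{\ln\ln T}{\ln\beta}\quad(T\ge3).$$

### 2.1 Regret beyond the Horizon

Call an evaluation a *miss* if it does not return the optimal value, and let the *regret* $R_T$ count the misses among the first $T$ distinct evaluations. Suppose that any $k$ fitness values are independent with a common law $Q$ of full support on a finite set. Then NFL holds for $k$ steps, and the expected regret of any fixed path is proportional to $T$.

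Theorem 4.7 shows that the least expected regret, over all such fitness measures and all optimizers, is
$$\Lambda(T)+O(1),$$
where the constant depends only on $k$ and $Q$. One measure and one optimizer attain this value for all $T$. For $k=2$ or $3$ the main term is $\log_2\ln T$, and for large $k$ it is close to $(k/2)\ln\ln T$. The lower bound does not need independence. It holds for every measure that is path independent over $k$ steps, on the event that misses have positive density (Theorem 4.2).

### 2.2 Information as the Price of Bias

The double logarithm has an intuitive explanation. A run of $L$ optimal values on fixed points has probability $O(L^{-d})$. An optimizer must therefore have gathered about $d\ln L$ nats of information before it can locate such a run. The position of the miss that ends the run supplies about $\ln L$ more. Each miss thus multiplies the available information by at most about $\beta$.

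The main work is to show that there is essentially no other obstruction. Theorem 4.5 realizes any process that accumulates $d\ln T+2\ln\ln T$ nats in $T$ steps, with no reference to a performance criterion. Theorem 4.6 shows that the coefficient $d$ cannot be lowered.

### 2.3 Relation to Earlier Work

Whitley and Rowe (2008) showed that NFL for a limited number of steps can hold without closure under permutation. The closest quantitative results concern a *fixed* set of $n$ variables that are $k$-wise independent. For bits with a fixed nondegenerate marginal, the largest possible probability that all equal one is $\Theta(n^{-d})$ (Benjamini et al., 2012; Peled et al., 2011). Corresponding entropy bounds are given by Gavinsky and Pudlák (2016). Here the variables are chosen adaptively. Different runs share variables, and a single measure must approach these extremal bounds on all of its runs and at all scales.

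The construction starts from an idea of O'Donnell and Zhao (2018). They make a distribution $k$-wise uniform by mixing in another distribution, found by duality and hypercontractivity, that cancels its Fourier coefficients up to degree $k$. Applied directly, this method calls for about $k\ln T$ nats, at least twice the correct amount. The new step is to cancel the coefficients of degree above $d$ separately in disjoint subtrees and to *multiply* the corrections, in the manner of a classical Riesz product. Each cross term then has degree at least $2d+2>k$ and does no harm.

## 3 Formal Grounding: Optimizers and Finite Horizons

### 3.1 Basic Setting

The search domain $X$ is an infinite set, for example $\mathbb N$ or $[0,1]$. Except in Section 4.6, the fitness space $Y$ has $q$ elements, $2\le q<\infty$. One of them, written $0$, is optimal. The symbol $Q$ denotes a probability on $Y$ with $q_0=\min_aQ(a)>0$.

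The set of finite words over $Y$, including the empty word, is $Y^*$. The length of a word $h$ is $|h|$, and $\langle h\rangle=|h|+1$. The notation $h\preceq h'$ means that $h$ is a prefix of $h'$, and $h\prec h'$ that it is a proper prefix. For $y\in Y^{\mathbb N}$, the prefix of length $t$ is $y|t$. For a measure $\nu$ on $Y^{\mathbb N}$, the mass of the sequences beginning with $h$ is $\nu[h]$.

### 3.2 Optimization Methods

**Definition 1 (Optimizer).** *An optimizer is a map $\mathcal A:Y^*\to X$ such that $\mathcal A(h)\ne\mathcal A(h')$ whenever $h\prec h'$. Its fitness sequence on $u\in Y^X$ is given by $y_{t+1}=u(\mathcal A(y|t))$ for $t\ge0$. Its regret is $R_T=|\{t\le T: y_t\ne0\}|$.*

A randomized optimizer selects such a map using a seed independent of $u$. The regret lower bounds below hold for each seed with the same constants. By Fubini's theorem they hold for a randomized optimizer whenever its fitness sequence is jointly measurable in the seed and $u$, which is automatic for countable $X$.

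### 3.3 Optimization Problems

A *fitness measure* $\mathbb F$ is a probability measure on the product (Baire) $\sigma$-algebra of $Y^X$.

**Definition 2 (Path Independence over $k$ Steps).** *A fitness measure belongs to $\mathrm{PI}_k$ if the law of $(u(x_1),\dots,u(x_k))$ is the same for all distinct $x_1,\dots,x_k$. It belongs to $\mathrm{PI}_k(Q)$ if this law is $Q^k$.*

The fitness sequence begins with a word $h$ exactly when
$$u(\mathcal A(h_1\cdots h_{t-1}))=h_t\qquad\text{for } t=1,\dots,|h|. \tag{1}$$
This event involves $|h|$ distinct points, all determined by $h$. The fitness sequence is therefore measurable, and $\mathbb F\in\mathrm{PI}_k$ if and only if the law of its first $k$ terms is the same for all optimizers. That is the NFL Identification Theorem in the present setting.

The class $\mathrm{PI}_k(Q)$ is closed under countable mixtures. It is also preserved when measures on disjoint domains are combined independently.

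### 3.4 Orthogonal Expansions

Fix an orthonormal basis $e_0=1,e_1,\dots,e_{q-1}$ of the real space $L^2(Q)$. A *multi-index* on a countable set $Z$ is a finitely supported map $\alpha:Z\to\{0,\dots,q-1\}$. Its *degree* $|\alpha|$ is the size of its support. The functions $e_\alpha(u)=\prod_ze_{\alpha(z)}(u(z))$ form an orthonormal basis of $L^2(Q^Z)$. For a finite measure $\mu$ and a bounded measurable function $f$ on $Y^Z$, write
$$\hat\mu(\alpha)=\int e_\alpha\,d\mu,\qquad \hat f(\alpha)=\int e_\alpha f\,dQ^Z.$$
A probability measure $\mu$ belongs to $\mathrm{PI}_k(Q)$ if and only if $\hat\mu(\alpha)=0$ whenever $1\le|\alpha|\le k$.

The following consequence of hypercontractivity is standard (O'Donnell, 2014, Chapter 10).

**Theorem 3.1.** *There is $C_0\ge1$, depending only on $k$ and $Q$, such that every finite linear combination $\pi$ of the $e_\alpha$ with $|\alpha|\le k$ satisfies $\|\pi\|_{L^2(Q^Z)}\le C_0\|\pi\|_{L^1(Q^Z)}$.*

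## 4 No Free Lunch beyond the Horizon

The lower bound is proven first. The general construction follows, and it is then specialized to show that the bound is tight.

### 4.1 The Density of Misses

Path independence over $k$ steps forces all large sets of points to have nearly the same proportions of values. The proof is a form of the usual moment bound for limited independence.

**Lemma 4.1.** *Let $\mathbb F\in\mathrm{PI}_k$ and $D\subseteq Y$. For finite nonempty $A\subseteq X$, let $\xi_A$ be the proportion of $x\in A$ with $u(x)\in D$. There is a random variable $\Theta_D\in[0,1]$ such that, for every such $A$,*
$$\|\xi_A-\Theta_D\|_{L^{2d}(\mathbb F)}\le d\,|A|^{-1/2}. \tag{2}$$
*If $\mathbb F\in\mathrm{PI}_k(Q)$, then $\Theta_D=Q(D)$ almost surely.*

*Proof.* Write $\xi_x$ for $\xi_{\{x\}}$. Take disjoint sets $A=\{a_1,\dots,a_n\}$ and $B=\{b_1,\dots,b_n\}$, and expand the expectation of $\left(\sum_i(\xi_{a_i}-\xi_{b_i})\right)^{2d}$ as a sum over $2d$-tuples of indices.

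If an index $i$ occurs exactly once in a tuple, its term is a linear combination of expressions $\mathbb E[(\xi_{a_i}-\xi_{b_i})M]$. Here $M$ is a product of indicators at no more than $2d-1$ other points. These expressions vanish by path independence.

Every remaining tuple has at most $d$ distinct indices. There are at most $n^dd^{2d}$ such tuples, and each contributes at most one. Hence
$$\|\xi_A-\xi_B\|_{2d}\le d\,n^{-1/2}.$$
By averaging, the same bound holds when $B$ is disjoint from $A$ and $|B|$ is a multiple of $n$.

Choose pairwise disjoint sets $B_m$ of size $m!$. The sequence $\xi_{B_m}$ is Cauchy in $L^{2d}$; let $\Theta_D$ be its limit. For fixed $A$ and large $m$, the set $B_m$ is disjoint from $A$ and $|A|$ divides $m!$. This proves Equation 2. Under $\mathrm{PI}_k(Q)$, the variables $\xi_{B_m}$ have mean $Q(D)$ and variance tending to zero. ∎

**Definition 3 (Miss Density).** *The miss density of $\mathbb F\in\mathrm{PI}_k$ is $\Theta=\Theta_{Y\setminus\{0\}}$.*

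### 4.2 A Lower Bound for Every Optimizer

Some condition on $\Theta$ is needed, since the constant function $0$ is path independent and causes no regret. Positivity is enough.

**Theorem 4.2 (Residual NFL).** *There is a constant $C$, depending only on $k$ and $q$, such that for every $\mathbb F\in\mathrm{PI}_k$, every optimizer, every $\theta\in(0,1]$ and every $s\ge0$,*
$$\mathbb F\big(\Theta\ge\theta\ \text{ and }\ R_T<\Lambda(T)-C-s\ \text{ for some }T\ge3\big)\le 2(d/\theta)^{2d}\exp(-\beta^s). \tag{3}$$
*In particular, $\inf_{T\ge3}(R_T-\Lambda(T))>-\infty$ almost surely on $\{\Theta>0\}$.*

*Proof.* A *block* of length $n\ge1$ consists of $n-1$ zeros followed by a nonzero value. Give it the weight $4qn(1+\ln n)^2$. If $h$ is a concatenation of zero or more blocks, let $W(h)$ be the product of their weights. Since $\sum_{n\ge1}n^{-1}(1+\ln n)^{-2}\le2$, the reciprocal weights of all blocks sum to at most $1/2$. Consequently $\sum_h1/W(h)\le2$.

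Put $\lambda=\exp(\beta^s)$ and $L(h)=\lceil(\lambda W(h))^{1/d}\rceil$. Let $E_h$ be the event that $\Theta\ge\theta$ and the fitness sequence begins with $h$ followed by $L(h)$ zeros. By Equation 1, $E_h$ requires $u$ to vanish on a fixed set of $L(h)$ points. Equation 2 and Markov's inequality give
$$\mathbb F(E_h)\le(d/\theta)^{2d}L(h)^{-d}\le\frac{(d/\theta)^{2d}}{\lambda W(h)}.$$
The probability of $\bigcup_hE_h$ is therefore at most the right side of Equation 3.

Suppose that $\Theta\ge\theta$ and that no $E_h$ occurs. Then the fitness sequence consists of infinitely many blocks. Let $h^{(r)}$ be the concatenation of the first $r$, and put $a_r=\ln(\lambda W(h^{(r)}))\ge1$. The next block has length at most $L(h^{(r)})\le2\exp(a_r/d)$. With $b=3+\ln(8q)$, it follows that
$$a_{r+1}\le\beta a_r+\ln(8q)+2\ln(2+a_r)\le\beta a_r+b\sqrt{a_r}.$$
Thus $\sqrt{a_{r+1}}\le\sqrt{\beta a_r}+b/2$. Since $a_0=\beta^s\ge1$, iteration yields
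$$a_r\le C_1\beta^{r+s},\qquad C_1=\Big(1+\frac{b}{2(\sqrt\beta-1)}\Big)^2.$$
If $R_T=r$, then $T<|h^{(r+1)}|\le W(h^{(r+1)})$, because a sum of numbers that are all at least two is at most their product. Hence $\ln T\le C_1\beta^{r+1+s}$. That is, $R_T\ge\Lambda(T)-C-s$ with $C=1+\log_\beta C_1$.

The last assertion follows by letting $s\to\infty$ and then $\theta\to0$. ∎

### 4.3 Construction of Fitness Measures on a Tree

The first lemma produces bounded functions with prescribed coefficients of low degree. Part (a) is a classical duality argument (compare Rudin, 1960, and O'Donnell and Zhao, 2018). Part (b) adds the property that allows corrections to be multiplied.

**Lemma 4.3.** *Let $Z$ be countable, and let $c=(c_\alpha)_{|\alpha|\le k}$ be a square-summable family of real numbers indexed by multi-indices on $Z$.*

*(a) There is a measurable $f$ on $Y^Z$ with $\sup|f|\le C_0\|c\|_2$ and $\hat f(\alpha)=c_\alpha$ for $|\alpha|\le k$.*

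*(b) Suppose that $Z$ is the disjoint union of a finite set $U$ and a set $V$, and that $c_\alpha=0$ whenever $\alpha$ has at most $d$ support points in $V$. Then there is a measurable $f$ with $\sup|f|\le C_0^2\|c\|_2$, with $\hat f(\alpha)=c_\alpha$ for $|\alpha|\le k$, and with*
$$\int f(a,\cdot)\,e_\gamma\,dQ^V=0 \tag{4}$$
*for every $a\in Y^U$ and every multi-index $\gamma$ on $V$ of degree at most $d$.*

*Proof.* (a) Consider the functional $\pi\mapsto\sum_\alpha c_\alpha\hat\pi(\alpha)$ on the finite linear combinations of the $e_\alpha$ with $|\alpha|\le k$. By the Cauchy–Schwarz inequality and Theorem 3.1, its norm with respect to $L^1(Q^Z)$ is at most $C_0\|c\|_2$. Extend it to $L^1(Q^Z)$ by the Hahn–Banach theorem, and let $f$ be a version of the representing function that obeys this bound everywhere.

(b) Take $f'$ from (a). For each of the finitely many $a\in Y^U$, apply (a) on $V$ to the following family. In degrees $d+1,\dots,k$ it consists of the coefficients of $f'(a,\cdot)$, and in degrees $0,\dots,d$ it is zero. By Bessel's inequality its norm is at most $\sup|f'|$. Call the resulting function $f(a,\cdot)$. The bound on $f$ and Equation 4 follow.

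Let $|\alpha|\le k$, and compute $\hat f(\alpha)$ by integrating over $V$ first. If $\alpha$ has more than $d$ support points in $V$, the result is $\hat{f'}(\alpha)=c_\alpha$. Otherwise it is $0=c_\alpha$. ∎

Now let the search domain be the tree $Z=Y^*$. The *tree optimizer* is $\mathcal A(h)=h$: it evaluates the word formed by the values seen so far.

For $y\in Y^{\mathbb N}$ and $\rho\in[-q_0,1]$, define a product probability measure $P_y^\rho$ on $Y^Z$ as follows. For each $t\ge0$, the coordinate $y|t$ has law $(1-\rho)Q+\rho\,\delta_{y_{t+1}}$. All other coordinates have law $Q$. The restriction on $\rho$ keeps these laws nonnegative. Given a probability $\nu$ on $Y^{\mathbb N}$, put
$$\mu_\rho=\int P_y^\rho\,d\nu(y).$$
Under $\mu_1$, the fitness sequence of the tree optimizer has law $\nu$. The next lemma conceals $\mu_1$ inside a measure with NFL for $k$ steps.

**Lemma 4.4.** *Suppose that for some $K<\infty$,*
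$$\nu[h]\le\frac{K}{\langle h\rangle^{d}\ln^2(\langle h\rangle+1)}\qquad\text{for all }h\in Y^*. \tag{5}$$
*Then there are $\kappa\in(0,1)$ and a probability measure $\mu'$ on $Y^Z$ such that $\kappa\mu_1+(1-\kappa)\mu'\in\mathrm{PI}_k(Q)$.*

*Proof.* It suffices to find a finite measure $M\ge\mu_1$ with $\hat M(\alpha)=0$ for $1\le|\alpha|\le k$. The normalization of $M$ then has the required form, with $\kappa=1/(2M(Y^Z))$. In this proof, $C$ denotes constants depending only on $k$, $Q$ and $K$.

**Removing an odd top degree.** Let $\alpha\ne0$. The integral of $e_\alpha$ under $P_y^\rho$ is zero unless every word in the support of $\alpha$ is a prefix of $y$. In that case it equals $\rho^{|\alpha|}\prod_he_{\alpha(h)}(y_{|h|+1})$, with the product taken over the support. In particular, $\hat\mu_\rho(\alpha)=\rho^{|\alpha|}\hat\mu_1(\alpha)$. Define
$$\mu=\mu_1\quad(k\text{ even}),\qquad\mu=\mu_1+q_0^{-k}\mu_{-q_0}\quad(k\text{ odd}).$$
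For odd $k$, the coefficients of degree $k$ cancel. In both cases, therefore, a coefficient $\hat\mu(\alpha)$ with $1\le|\alpha|\le k$ vanishes unless the support of $\alpha$ is a chain $h^1\prec\dots\prec h^j$ with $j\le2d$. For such a chain,
$$|\hat\mu(\alpha)|\le C\,\nu[h^j]. \tag{6}$$

Say that a word $p$ has *level* $\ell\ge0$ if $2^\ell\le\langle p\rangle<2^{\ell+1}$. The extensions of $p$ of any given length have total mass $\nu[p]$. So for $p$ of level $\ell$, Equation 5 gives
$$\sum_{h\succeq p}\langle h\rangle^{d-1}\nu[h]^2\le K\nu[p]\sum_{n\ge2^\ell}\frac1{n\ln^2(n+1)}\le\frac{C\,\nu[p]}{\ell+1}. \tag{7}$$
The counts below use the fact that there are at most $\langle h\rangle^{d-1}$ sets of at most $d-1$ proper prefixes of $h$. Also, each support of size at most $k$ carries at most $q^k$ multi-indices.

**Degrees up to $d$.** At most $C\langle h\rangle^{d-1}$ multi-indices of degree at most $d$ are supported on a chain ending in $h$. Equations 6 and 7, with $p$ empty, show that $\sum_{1\le|\alpha|\le d}\hat\mu(\alpha)^2<\infty$. Lemma 4.3(a) supplies a bounded $f_*$ whose coefficients are $-\hat\mu(\alpha)$ in degrees $1,\dots,d$ and zero in all other degrees up to $k$. Let $\sigma_*$ be the finite measure with density $f_*+\sup|f_*|$ with respect to $Q^Z$.

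**Degrees above $d$.** For a chain $h^1\prec\dots\prec h^j$ with $d<j\le2d$, call $p=h^{j-d}$ its *pivot*. If $p$ has level $\ell$, the *root* of the chain is the prefix $v\preceq p$ with $\langle v\rangle=2^\ell$. Let $S_v$ be the set of multi-indices whose support is such a chain with root $v$. The sets $S_v$ partition the multi-indices that remain to be treated.

A chain with pivot $p$ and last word $h$ has at most $d-1$ words before $p$ and exactly $d-1$ words strictly between $p$ and $h$. There are at most $\langle p\rangle^{d-1}\langle h\rangle^{d-1}$ such chains. Equations 6, 7 and 5 give, in turn,
$$\begin{aligned}
\sum_{\alpha\in S_v}\hat\mu(\alpha)^2
&\le C\sum_{\substack{p\succeq v\\ p\text{ of level }\ell}}\langle p\rangle^{d-1}\sum_{h\succeq p}\langle h\rangle^{d-1}\nu[h]^2\\
&\le\frac{C\,2^{\ell d}\,\nu[v]}{\ell+1}\le\frac{C}{(\ell+1)^3}.
\end{aligned}\tag{8}$$
The second inequality also uses that level $\ell$ contains $2^\ell$ different word lengths.

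Let $U_v$ be the set of proper prefixes of $v$, and let $V_v=\{h:h\succeq v\}$. Every $\alpha\in S_v$ is supported in $U_v\cup V_v$ and has at least $d+1$ support points in $V_v$. Lemma 4.3(b) and Equation 8 therefore supply a function $f_v$ of the coordinates in $U_v\cup V_v$ that satisfies Equation 4 and
$$\sup|f_v|\le\eta_\ell:=C(\ell+1)^{-3/2}.$$
Regarded as a function on $Y^Z$, it has $\hat f_v(\alpha)=-\hat\mu(\alpha)$ for $\alpha\in S_v$, and $\hat f_v(\alpha)=0$ for all other $\alpha$ of degree at most $k$.

**Multiplying the corrections.** Let $\sigma_\ell$ have the nonnegative density
$$\eta_\ell\prod_{v:\,\langle v\rangle=2^\ell}\Big(1+\frac{f_v}{\eta_\ell}\Big) \tag{9}$$
with respect to $Q^Z$. The product is finite. Expand it and integrate against $e_\alpha$, where $0\le|\alpha|\le k$.

Consider a term containing at least two of the functions $f_v$. Their sets $V_v$ are disjoint and $|\alpha|\le2d+1$, so one of these sets, say $V_v$, contains at most $d$ support points of $\alpha$. No other factor $f_{v'}$ depends on the coordinates in $V_v$, since $V_{v'}$ is disjoint from $V_v$ and the words of $U_{v'}$ are shorter than $v$. Integrating over $V_v$ first gives zero by Equation 4.

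Only the constant and linear terms remain. Hence $\sigma_\ell$ has total mass $\eta_\ell$, and
$$\hat\sigma_\ell(\alpha)=\sum_{v:\,\langle v\rangle=2^\ell}\hat f_v(\alpha)\qquad(1\le|\alpha|\le k).$$
Since $\sum_\ell\eta_\ell<\infty$, the measure $M=\mu+\sigma_*+\sum_\ell\sigma_\ell$ is finite. It dominates $\mu_1$, and all its coefficients of degrees $1,\dots,k$ vanish. ∎

### 4.4 Which Fitness Sequences Can Occur

Lemma 4.4 produces the desired behavior with probability at least $\kappa$. Independent copies raise this probability to one, provided that a good copy can be recognized. The signal for a good copy will be spread over $k+1$ points, as in threshold secret sharing (Shamir, 1979).

**Definition 4 (Realizable Law).** *A probability $\nu$ on $Y^{\mathbb N}$ is realizable over $\mathrm{PI}_k(Q)$ if there are $\mathbb F\in\mathrm{PI}_k(Q)$, an optimizer, and an almost surely finite random time $\tau$ such that $(y_{\tau+1},y_{\tau+2},\dots)$ has law $\nu$. The information in the first $T$ values of $y$ is $I_T(y)=-\ln\nu[y|T]$.*

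**Theorem 4.5 (Realization).** *Suppose that for $\nu$-almost every $y$,*
$$\inf_{T\ge3}\big(I_T(y)-d\ln T-2\ln\ln T\big)>-\infty. \tag{10}$$
*Then $\nu$ is realizable over $\mathrm{PI}_k(Q)$, by an optimizer $\mathcal A_*$ and a stopping time $\tau$ that do not depend on $\nu$. If Equation 5 holds, the fitness measure can be chosen so that $\mathbb E\tau<\infty$.*

*Proof.* The function $\chi(a)=\prod_{i=1}^{k+1}e_1(a_i)$ on $Y^{k+1}$ is nonzero and has mean zero. It therefore has a positive maximum, attained at some word $w$. Let $\Gamma$ have density $1-\chi/\chi(w)$ with respect to $Q^{k+1}$. Then $\Gamma$ is a probability measure, $\Gamma(w)=0$, and any $k$ of its coordinates have law $Q^k$.

A *cell* consists of $k+1$ *test points* and a copy of the tree $Y^*$. Choose a sequence of disjoint cells in $X$. The optimizer $\mathcal A_*$ evaluates the test points of successive cells until those of one cell spell $w$. Let $\tau$ be the number of evaluations made up to that moment. From then on, $\mathcal A_*$ acts as the tree optimizer in that cell.

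Assume first that Equation 5 holds, and take $\kappa$ and $\mu'$ from Lemma 4.4. Give each cell the law
$$\kappa\,(Q^{k+1}\otimes\mu_1)+(1-\kappa)\,(\Gamma\otimes\mu'). \tag{11}$$
Any $k$ points of a cell include at most $k$ test points, so their joint law is unchanged if $\Gamma$ is replaced by $Q^{k+1}$. By Lemma 4.4, that law is $Q^k$. Make the cells independent, and give all remaining points of $X$ independent values with law $Q$. The resulting measure belongs to $\mathrm{PI}_k(Q)$.

A cell shows $w$ with probability $\kappa Q^{k+1}(w)>0$. Thus $\tau/(k+1)$ is geometric, and $\mathbb E\tau<\infty$. Because $\Gamma(w)=0$, the tree of a cell has law $\mu_1$ conditional on that cell showing $w$. The cells are independent, so the values after time $\tau$ have law $\nu$.

Now assume only Equation 10. Let $E_n$ be the set of $y$ for which $n$ is the least positive integer $K$ such that the inequality in Equation 5 holds on all prefixes of $y$. These sets partition a set of full measure. If $\nu(E_n)>0$, then $\nu(\cdot\mid E_n)$ satisfies Equation 5 with $K=n/\nu(E_n)$. It is therefore realized by $\mathcal A_*$, $\tau$ and some $\mathbb F_n\in\mathrm{PI}_k(Q)$. The mixture $\sum_n\nu(E_n)\mathbb F_n$ realizes $\nu$. ∎

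For the converse, call a word *$\delta$-biased* if the frequency of some value $a$ in it differs from $Q(a)$ by at least $\delta$. Call a sequence *persistently biased* if, for some $\delta>0$, all its sufficiently long prefixes are $\delta$-biased.

**Theorem 4.6.** *If $\nu$ is realizable over $\mathrm{PI}_k(Q)$, then $\inf_{T\ge1}(I_T(y)-d\ln T)>-\infty$ for $\nu$-almost every persistently biased $y$.*

*Proof.* Let $\nu_n(E)$ be the probability that $\tau=n$ and $(y_{n+1},y_{n+2},\dots)\in E$, so that $\nu=\sum_n\nu_n$. Let $h$ be a $\delta$-biased word of length $T$. For each of the $q^n$ words $p$ of length $n$, the fitness sequence begins with $ph$ with probability at most $(d/\delta)^{2d}T^{-d}$. This follows from Equation 1, Lemma 4.1 with $D$ a single value, and Markov's inequality. Hence
$$\nu_n[h]\le q^n(d/\delta)^{2d}\,T^{-d}.$$
By martingale convergence, $\nu_n[y|T]/\nu[y|T]$ tends to $(\mathrm d\nu_n/\mathrm d\nu)(y)$ for $\nu$-almost every $y$. These derivatives sum to one, so at least one of them is positive. For such a $y$ that is persistently biased, $\nu[y|T]=O(T^{-d})$. ∎

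### 4.5 Tightness of the Lower Bound

Theorems 4.5 and 4.6 differ by $2\ln\ln T$ nats. This difference is too small to affect the regret by more than a constant.

**Theorem 4.7 (Least Regret).** *Let $X$ be infinite, let $k\ge2$, and let $Q$ have full support on a finite set $Y$ with at least two elements. There is a constant $C'$, depending only on $k$ and $Q$, with the following properties.*

*(a) For every $\mathbb F\in\mathrm{PI}_k(Q)$ and every optimizer, $\mathbb ER_T\ge\Lambda(T)-C'$ for all $T\ge3$.*

*(b) There is $\mathbb F_*\in\mathrm{PI}_k(Q)$ on which the optimizer $\mathcal A_*$ has $\mathbb E\sup_{T\ge3}|R_T-\Lambda(T)|\le C'$.*

*Proof.* (a) By Lemma 4.1, $\Theta=1-Q(0)>0$. Take this number as $\theta$ in Equation 3 and integrate over $s\ge0$. The result is a bound on $\mathbb E\sup_{T\ge3}(\Lambda(T)-R_T)_+$ that depends only on $k$ and $Q$.

(b) For $r\ge1$ let $L_r=\lceil\exp(\beta^r+r)\rceil$, and put $T_r=L_1+\dots+L_r$, with $T_0=0$. Divide time into consecutive stages of lengths $L_1,L_2,\dots$. Define $\nu$ by placing one fixed nonzero value at a uniformly random position of each stage, independently across stages, and zeros everywhere else.

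Let $T_r\le|h|<T_{r+1}$. If $\nu[h]>0$, then $h$ determines the positions chosen in the first $r$ stages. Therefore
$$-\ln\nu[h]\ge\sum_{i=1}^r(\beta^i+i)=d\beta^{r+1}-(d+1)+\frac{r(r+1)}2.$$
On the other hand, $\langle h\rangle\le T_{r+1}\le2(r+1)\exp(\beta^{r+1}+r+1)$, which gives
$$d\ln\langle h\rangle+2\ln\ln(\langle h\rangle+1)\le d\beta^{r+1}+O(r+1),$$
with an implied constant depending only on $d$. The terms $d\beta^{r+1}$ agree, and the quadratic term dominates the error. Hence Equation 5 holds with $K$ depending only on $d$.

Let $\mathbb F_*$ be the measure given by Theorem 4.5. Its mean delay $\mathbb E\tau$ is bounded in terms of $k$ and $Q$. Suppose that the first $T\ge3$ terms of a sample from $\nu$ meet $r+1$ stages. Either $r=0$ or $T>L_r>\exp(\beta^r)$, and in both cases $r<\Lambda(T)$. Each stage contains one miss, so almost surely
$$R_T\le\tau+1+\Lambda(T)\qquad\text{for all }T\ge3.$$
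Together with the bound obtained in the proof of (a), this proves (b). ∎

### 4.6 Continuous Fitness Values

The lower bound relies on each evaluation supplying a bounded amount of information. With real fitness values, the same secret-sharing idea allows near-optimal evaluations from step $k+1$ onwards.

**Proposition 4.8.** *Let $X$ be infinite, $Y=[0,1)$, and $\varepsilon_t\in(0,1/2]$ for $t\ge1$. There is a fitness measure under which any $k$ coordinates are independent and uniform, and a measurable deterministic optimizer with $y_{k+t}<\varepsilon_t$ for all $t\ge1$ almost surely.*

*Proof.* Choose distinct points $z_1,\dots,z_k$ and $x_{t,n}$ for $t,n\ge1$. Give all points except $z_k$ independent uniform values. Let $J_t$ be the least $n$ with $u(x_{t,n})<\varepsilon_t$. The $J_t$ are independent and almost surely finite, and each takes any given value with probability at most $1/2$. So the law of $J=(J_t)$ has no atoms.

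By the isomorphism theorem for measures (Kechris, 1995, Theorem 17.41), some Borel isomorphism $\phi:\mathbb N^{\mathbb N}\to[0,1)$ makes $\phi(J)$ uniform. Set
$$u(z_k)=\phi(J)-u(z_1)-\dots-u(z_{k-1})\pmod 1.$$
Consider $k$ points that include $z_k$. If they omit some $z_i$, then the summand $u(z_i)$ makes $u(z_k)$ uniform and independent of the other $k-1$ values. If they are $z_1,\dots,z_k$, the summand $\phi(J)$ does the same.

The optimizer evaluates $z_1,\dots,z_k$, recovers $J$ from the sum of their values, and then evaluates $x_{t,J_t}$ for $t=1,2,\dots$. ∎

For summable $\varepsilon_t$, the total cost $\sum_ty_t$ of the entire run is bounded.

## 5 Discussion

The exponent $\lfloor k/2\rfloor$ and the cancellation of low-degree coefficients by mixing were known for fixed sets of variables. What is new here is: 1) a regret bound for adaptive search of any length under path independence over $k$ steps; 2) a fitness measure that attains this bound up to an additive constant; and 3) the realization of arbitrary fitness processes at the optimal first-order rate of information.

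Theorem 4.7 also gives a quantitative answer, for finite index sets, to the question about vector operations. Under a measure with i.i.d. coordinates, Equation 1 shows that every optimizer sees i.i.d. values. Its regret is then either identically zero or almost surely linear. So the event that $\mathcal A_*$ has unbounded but sublinear regret is null for every such measure, and hence for every signed measure in their closed span under total variation. Under $\mathbb F_*$ the same event has probability one.

The results have several limits. The additive constants are not optimized, and the statements concern fixed $k$ as $T$ grows. The domain is infinite, and the construction uses the Hahn–Banach theorem, so no claim is made about efficient sampling. The gap of $2\ln\ln T$ between Theorems 4.5 and 4.6 remains open.

## 6 Conclusion

On an infinite domain with finitely many fitness values, NFL for $k\ge2$ evaluations constrains search at all later times. If misses have positive density, no optimizer can keep their number more than a bounded amount below $\ln\ln T/\ln(1+1/\lfloor k/2\rfloor)$. This is the most that can be concluded about regret from path independence over $k$ steps, even when every $k$ fitness values are independent.
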